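# The best use of K nearest donors in predictive mean matching imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional predictive mean matching imputes a missing item from the $K$ nearest respondents. With equal fractions, the asymptotic variance of the estimated mean exceeds its large-$K$ limit by a term of order $1/K$. We find the smallest excess attainable by nonnegative fractions that depend on the data only through the matching variables and response indicators. We assume simple random sampling, a correct parametric mean, a matching variable with a regular density, and response probabilities bounded away from zero and one. The sample size tends to infinity before $K$ does, and an estimated coefficient used for matching is rounded to a fine grid. The smallest excess is asymptotic to $\pi^2/(6K^2)$ times an inverse probability weighted residual variance, and a quadratic program attains it. For bias-corrected nearest neighbor imputation on $d$ covariates, the smallest excess is $\exp\{-\Theta(K^{2/3})\}$ if $d=2$ and $\exp\{-\Theta(K)\}$ if $d\ge3$. Rules that treat each nonrespondent separately cannot improve on the order $1/K$.

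## 1. Introduction

Predictive mean matching (Rubin, 1986; Little, 1988) fills in a missing survey item with the value reported by a respondent who has a similar predicted mean. Yang and Kim (2017) studied the resulting estimator of a population mean when the single nearest donor is used. They compared it with nearest neighbor imputation, which matches on the whole covariate vector, and left open the extension to fractional imputation from $K$ nearest donors. That extension involves a new choice: how to divide each nonrespondent's weight among its donors. This article determines how much variance the best division can remove.

Existing theory mostly concerns equal fractions. For a scalar matching variable, Abadie and Imbens (2006, 2016) showed that the efficiency loss is a constant divided by $K$. Chen and Han (2024) obtained the limiting variance in every dimension, and Lin, Ding and Han (2023) proved efficiency for diverging $K$. It has long been known that using donors evenly reduces variance (Kalton and Kish, 1984; Kim and Fuller, 2004). Kallus (2020) and Armstrong and Kolesár (2021) choose weights that trade variance against worst-case bias. Hui and Chan (2026) lower the variance by attaching unused donors to nearby recipients, which enlarges some donor pools, and they remark that the remaining loss is hard to determine. To our knowledge, the smallest loss achievable within the $K$ nearest donors has not been found before.

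We study nonnegative fractions computed from the matching variables and response indicators, under simple random sampling and the conditions of Section 2. For every fixed $K$ we prove a lower bound on the asymptotic variance and attain it. As $K$ grows, the unavoidable excess variance $\Delta_K$ satisfies

$$
\Delta_K\sim \frac{\pi^2}{6K^2}\,E\left\{\frac{\delta\,\sigma^2(x)}{\bar p(z)^2}\right\}
$$

for predictive mean matching. Here $\delta$ is the response indicator, $\sigma^2(x)$ is the residual variance, and $\bar p(z)$ is the response probability given the predicted mean $z$. For bias-corrected nearest neighbor imputation, $-\log\Delta_K$ has order $K^{2/3}$ with two covariates and order $K$ with three or more. Thus the reduction to a scalar, which removes the matching bias, also makes the optimal excess variance decay polynomially instead of faster than every power of $K$.

The proofs use ideas from other fields. The optimal fractions form a balanced allocation in the sense of Hajek (1990). On the line, their cumulative sum is a taut string. The constant $\pi^2/6$ corresponds to the energy of the Brownian taut string, introduced by Lifshits and Setterqvist (2015) and evaluated by Lifshits and Podchishchailov (2024) through truncated variation. We follow the same level-set idea, but compute directly for the discrete problem, using the finite dam of Moran (1954). In higher dimensions we rely on the minimax matching theorems of Leighton and Shor (1989) and Shor and Yukich (1991).

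Section 2 describes the model and the imputation rules. Section 3 gives the bounds, Section 4 treats variance estimation, and Section 5 discusses the scope of the results. The Appendix contains the proofs.

## 2. Basic Set-up

Let the finite population consist of $N$ independent copies of $(x,y,\delta)$, where $x$ is always observed and $y$ is observed when $\delta=1$. The target is $\mu=N^{-1}\sum_{i=1}^Ny_i$. We draw a simple random sample, labelled $1,\ldots,n$, with $n/N\to0$. Its respondents form the set $A_R$ and its nonrespondents the set $A_M$.

**Assumption 1.** For some $\epsilon>0$:

(i) $\mathrm{pr}(\delta=1\mid x,y)=p(x)$, with $\epsilon\le p(x)\le1-\epsilon$;

(ii) $x$ lies in a compact set and $E(y\mid x)=m(x;\beta^*)$, where $m$ and its first two derivatives in $\beta$ are continuous in $(x,\beta)$;

(iii) $e=y-m(x;\beta^*)$ satisfies $\sigma^2(x)=E(e^2\mid x)\ge\epsilon$ and $E(e^4\mid x)\le1/\epsilon$.

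Write $\dot m(x;\beta)=\partial m(x;\beta)/\partial\beta$ and $\dot m(x)=\dot m(x;\beta^*)$.

**Assumption 2.** Either $\beta^*$ is known, in which case $\hat\beta=\beta^*$ and $g=0$, or

$$
n^{1/2}(\hat\beta-\beta^*)=n^{-1/2}\sum_{i\in A_R}g(x_i)e_i+o_p(1)
$$

for a bounded $g$ with $E\{g(x)g(x)^{\mathrm T}\}$ nonsingular.

The matching variable $z=z(x;\beta)\in\mathbb R^d$ is $m(x;\beta)$ for predictive mean matching, so that $d=1$. It is $x$ for nearest neighbor imputation.

**Assumption 3.** For $\beta$ near $\beta^*$, $z(x;\beta)$ has a density $f(\cdot;\beta)$. There is an open set $\mathcal Z$ that contains $z(x;\beta^*)$ with probability one and on which $f(\cdot;\beta^*)>0$. For every $z\in\mathcal Z$, the following functions of $(z,\beta)$ are jointly continuous at $(z,\beta^*)$: the density $f$, the probability $\mathrm{pr}\{\delta=1\mid z(x;\beta)=z\}$, and the means $E\{\phi(x)\mid z(x;\beta)=z,\delta=1\}$ for $\phi=\sigma^2,\ \dot m,\ \sigma^2g$.

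For example, Assumption 3 holds for a linear mean with nonzero slope if $x$ has a positive continuous density on a convex body and $p$, $\sigma^2$ and $g$ are continuous.

At $\beta=\beta^*$, denote the density by $f(z)$, the response probability by $\bar p(z)$, and the conditional means by $\bar\phi(z)$. Put $\kappa(z)=\{1-\bar p(z)\}/\bar p(z)$, the local number of nonrespondents per respondent. Inside expectations, $z$ means $z(x;\beta^*)$.

The *pool* $J_j$ of $j\in A_M$ consists of the $K$ respondents nearest to $z_j$ in Euclidean distance. An *allocation* is an array of fractions with

$$
w_{ij}\ge0,\qquad \sum_{i\in J_j}w_{ij}=1,\qquad w_{ij}=0\quad(i\notin J_j). \tag{1}
$$

The *load* of respondent $i$ is $k_i=\sum_jw_{ij}$; we set $k_i=0$ for nonrespondents. The imputation estimator is

$$
\hat\mu=\frac1n\Big(\sum_{i\in A_R}y_i+\sum_{j\in A_M}\sum_{i\in J_j}w_{ij}y_i\Big)=\frac1n\sum_{i\in A_R}(1+k_i)y_i. \tag{2}
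$$

A *$K$-donor rule* chooses an allocation from $\{(z_i,\delta_i):i\le n\}$, possibly with independent randomization. Examples are the nearest donor, a random draw from the pool, equal fractions and inverse distance fractions. The *load-balanced rule* is as follows.

**Step 1.** Compute the matching variables and the pools.

**Step 2.** Minimize $\sum_{i\in A_R}k_i^2$ subject to (1), and use the resulting loads in (2).

The loads in Step 2 are unique by strict convexity. The rule needs no estimate of the response probability.

## 3. Main Result

### 3.1 Predictive mean matching

The bound is expressed through a homogeneous model. Let respondents and nonrespondents be independent Poisson processes on $\mathbb R^d$ with intensities $1$ and $\kappa$, and form the pools as above. For a cube $Q$, define

$$
H(Q)=\min\sum_{\text{respondents } i\text{ in }Q}(k_i-\kappa)^2,\qquad
v_K(\kappa)=\sup_{L>0}L^{-d}E\{H([0,L)^d)\},
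$$

where the minimum is over all allocations. Since $H$ is superadditive over disjoint cubes, the supremum is also the limit as $L\to\infty$. It is finite by Lemma A1. Set

$$
\Delta_K=E[\delta\sigma^2(x)\,v_K\{\kappa(z)\}],\qquad
\gamma=E[\{1-\delta/\bar p(z)\}\dot m(x)],
$$

$$
V_0=\mathrm{var}\{m(x;\beta^*)\}+E[\delta\sigma^2(x)\{1/\bar p(z)+\gamma^{\mathrm T}g(x)\}^2].
$$

When $\beta^*$ is estimated, we match at the point $\bar\beta$ nearest to $\hat\beta$ on a cubic grid of mesh $\eta n^{-1/2}$, where $\eta>0$ is arbitrarily small. This device is taken from Andreou and Werker (2012) and Abadie and Imbens (2016). A *limit law* means a limit in distribution along a subsequence of sample sizes.

**Theorem 1.** *Fix $K$, and let Assumptions 1–3 hold for predictive mean matching.*

*(i) Suppose $\beta^*$ is known. For every $K$-donor rule, every limit law of $n^{1/2}(\hat\mu-\mu)$ has second moment at least $V_0+\Delta_K$. For the load-balanced rule, $n^{1/2}(\hat\mu-\mu)\to\mathcal N(0,V_0+\Delta_K)$ in distribution.*

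*(ii) Suppose matching uses $\bar\beta$. For every $K$-donor rule, every limit law has second moment at least $V_0+\Delta_K-C\eta$. For the load-balanced rule, every limit law is that of $G+U$, with $G\sim\mathcal N(0,V_0+\Delta_K)$ and $|U|\le C\eta$. The constant $C$ does not depend on $K$, $\eta$ or the rule.*

The next theorem evaluates the bound.

**Theorem 2.** *For $d=1$, $K^2v_K(\kappa)\to\pi^2(1+\kappa)^2/6$ as $K\to\infty$, uniformly for $\kappa$ in compact subsets of $(0,\infty)$. Consequently, in the setting of Theorem 1,*

$$
\Delta_K=\frac{\pi^2}{6K^2}\,E\left\{\frac{\delta\sigma^2(x)}{\bar p(z)^2}\right\}\{1+o(1)\}. \tag{3}
$$

For known $\beta^*$, the expectation in (3) is the residual part of $V_0$. The optimal relative loss in that part is therefore asymptotic to $\pi^2/(6K^2)$, whatever the response mechanism. In comparison, the excess under equal fractions is (Abadie and Imbens, 2006)

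$$
\frac1{2K}\,E\left[\delta\sigma^2(x)\left\{\frac1{\bar p(z)^2}-1\right\}\right]. \tag{4}
$$

The gain has a simple explanation. Along the ordered respondents, the cumulative number of nonrespondents is a random walk. The pools confine the cumulative load to a tube of width about $\kappa K$ that follows this walk. A straight line can stay in such a tube for about $K^2$ steps. Overlapping pools therefore let the loads be averaged over about $K^2$ donors, although each nonrespondent uses at most $K$.

### 3.2 Nearest neighbor imputation

Now let $z=x$ and $d\ge2$. With $\hat m_i=m(x_i;\hat\beta)$, the bias-corrected estimator is

$$
\tilde\mu=\frac1n\sum_{i=1}^n\{\hat m_i+\delta_i(1+k_i)(y_i-\hat m_i)\}.
$$

No rounding is needed, because the pools do not depend on $\hat\beta$. Here $\bar p=p$ and $\gamma=0$. Thus $V_0=\mathrm{var}\{m(x;\beta^*)\}+E\{\sigma^2(x)/p(x)\}$, the efficiency bound for an unrestricted mean function (Hahn, 1998).

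**Theorem 3.** *Let Assumptions 1–3 hold with $z=x$ and $d\ge2$.*

*(i) For each fixed $K$, the conclusions of Theorem 1(i) hold for $\tilde\mu$, whether $\beta^*$ is known or estimated.*

*(ii) There are constants $0<c<C$ such that, for all large $K$,*

$$
\exp(-CK^{\alpha_d})\le\Delta_K\le\exp(-cK^{\alpha_d}),\qquad
\alpha_d=\begin{cases}2/3,&d=2,\\ 1,&d\ge3.\end{cases}
$$

Theorems 2 and 3 each measure the excess over the method's own $V_0$. They do not rank the total variances of the two methods.

### 3.3 Rules that treat nonrespondents separately

Call a rule *separate* if the fractions of each nonrespondent $j$ depend only on $z_j$, the respondents' matching variables, and a randomization drawn independently for each $j$. This includes all fractions based on ranks or distances within the pool.

**Theorem 4.** *For separate rules, the lower bounds in Theorems 1 and 3(i) hold with $\Delta_K$ replaced by $K^{-1}E\{\delta\sigma^2(x)\kappa(z)\}$.*

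Any improvement on the order $1/K$ thus requires coordination among the nonrespondents.

## 4. Replication Variance Estimation

As in Otsu and Rai (2017) and Yang and Kim (2017), we replicate linear terms. Let $\hat g$ be uniformly consistent for $g$, and define

$$
\hat\gamma=\frac1n\sum_{i=1}^n\{1-\delta_i(1+k_i)\}\dot m(x_i;\hat\beta),\qquad
\hat\psi_i=\hat m_i+\delta_i\{1+k_i+\hat\gamma^{\mathrm T}\hat g(x_i)\}(y_i-\hat m_i).
$$

With the $\hat\psi_i$ held fixed, the delete-one jackknife for their mean $\bar\psi$ is $\hat V=\{n(n-1)\}^{-1}\sum_i(\hat\psi_i-\bar\psi)^2$. The quadratic program is solved only once.

**Theorem 5.** *In the setting of Theorem 1 or Theorem 3(i), the load-balanced rule satisfies $n\hat V\to V_0+\Delta_K$ in probability.*

## 5. Discussion

The bound $V_0+\Delta_K$ holds for each $K$, but (3) is a large-$K$ formula. For a constant response probability $p$, its leading term falls below (4) only when $K>\pi^2/\{3(1-p^2)\}$. This threshold is about $4.4$ at $p=1/2$ and $7.5$ at $p=3/4$. Below it, the leading term overstates $\Delta_K$, which never exceeds (4).

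The lower bounds do not cover negative fractions, or fractions that use more of the data than the matching variables and response indicators. We have also not treated unequal inclusion probabilities or pools that grow with $n$. The constants in the exponents of Theorem 3 remain open.

## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line. We ignore the exponentially unlikely event that there are fewer than $K$ respondents.

## A1 Two lemmas

Fix $K$ and a deterministic sequence $\beta_n\to\beta^*$, and put $z_i=z(x_i;\beta_n)$ and $\kappa_i=\kappa(z_i)$. Call a function *regular* if it is bounded on $\mathbb R^d$ and continuous on $\mathcal Z$. Since $z_i\to z(x_i;\beta^*)$, sample averages of regular functions converge to their expectations at $\beta^*$. The functions in Assumption 3, evaluated at $\beta_n$, converge uniformly on compact subsets of $\mathcal Z$.

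Let $\rho_j$ be the distance from $z_j$ to the farthest member of $J_j$. The density of respondents is bounded below on compact subsets of $\mathcal Z$, so $n^{1/d}\rho_j$ is tight. Let $D_i$ be the number of pools that contain $i$. Every allocation has $k_i\le D_i$.

**Lemma A1.** *Let $s$ be regular.*

*(a) For $q\ge1$, $E(D_i^q\mid z_1,\ldots,z_n)\le C_qK^q$. The same moment bound holds for a typical respondent in the Poisson model.*

*(b) Uniformly over allocations, $n^{-1}\sum_{A_R}k_is(z_i)-n^{-1}\sum_{A_M}s(z_j)\to0$ in $L^1$.*

*(c) For every rule and for $\phi=\sigma^2,\ \dot m,\ \sigma^2g$,*

$$
\frac1n\sum_{A_R}(k_i-\kappa_i)s(z_i)\phi(x_i)=o_p(1),\qquad
\frac1n\sum_{A_R}(k_i-\kappa_i)^2\{\sigma^2(x_i)-\overline{\sigma^2}(z_i)\}=o_p(1).
$$

*Proof.* (a) We use the cone argument of Stone (1977). Cover $\mathbb R^d$ by finitely many cones of angular diameter at most $\pi/6$ with apex $z_i$. Order the points in each cone by distance from the apex. A respondent that precedes $j$ in its cone is nearer to $z_j$ than $z_i$ is. Hence $i\in J_j$ only if $j$ precedes the $K$th respondent of its cone. Given all locations, the number of such $j$ in one cone is stochastically bounded by a sum of $K$ geometric variables with success probability $\epsilon$. The argument is the same in the Poisson model.

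(b) The difference is at most $n^{-1}\sum_{A_M}\max_{i\in J_j}|s(z_i)-s(z_j)|$ in absolute value. Each summand is bounded and tends to zero in probability.

(c) Given the $(z_i,\delta_i)$ and the randomization, the loads are fixed and the $x_i$ are independent. By (a) and Chebyshev's inequality, we may replace $\phi(x_i)$ by its conditional mean in both sums. By (a) and Assumption 3, we may then replace that mean by $\bar\phi(z_i)$. This proves the second claim. The first follows from (b) and the identity $E\{(1-\delta)s(z)\bar\phi(z)\}=E\{\delta\kappa(z)s(z)\bar\phi(z)\}$. ∎

For regular $s\ge0$, define

$$
T_n(s)=\frac1n\sum_{A_R}s(z_i)(k_i-\kappa_i)^2,\qquad \Gamma(s)=E[\delta s(z)v_K\{\kappa(z)\}].
$$

Then $\Gamma(\overline{\sigma^2})=\Delta_K$.

**Lemma A2.** *Every rule has $T_n(s)\ge\Gamma(s)-o_p(1)$. For the load-balanced rule, $T_n(s)\to\Gamma(s)$ in probability.*

*Proof.* We use local Poisson approximation, as in Penrose and Yukich (2003). First suppose that $s$ has compact support in $\mathcal Z$. Tile $\mathbb R^d$ by cubes of side $Ln^{-1/d}$. For a cube $Q$ with center $z_Q$, let $H_n(Q)$ be the minimum over allocations of $\sum\{k_i-\kappa(z_Q)\}^2$, summed over the respondents in $Q$.

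This quantity is determined locally. Cover $\mathbb R^d$ by cones as above, with apex $z_Q$. Suppose each cone contains $K$ respondents at distances between $3\,\mathrm{diam}(Q)$ and $b$. A nonrespondent at distance $R>2b$ from $z_Q$ then has $K$ respondents within $R-1.5\,\mathrm{diam}(Q)$, so its pool misses $Q$. The pools of all other nonrespondents lie within $5b$ of $z_Q$. For $b=tn^{-1/d}$ with $t$ large, this event has probability close to one for all large $n$.

Fix $z\in\mathcal Z$ and rescale distances by $\{nf(z)\bar p(z)\}^{1/d}$. In a bounded window around the cube containing $z$, the sample converges in total variation to the Poisson model with parameter $\kappa(z)$. Windows at two distinct points are asymptotically independent. By Lemma A1(a), all moments of $H_n(Q)$ are bounded uniformly over cubes that meet the support of $s$. Write the following sum as an integral over $z$. Dominated convergence, applied to its first two moments, gives

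$$
\frac1n\sum_Qs(z_Q)H_n(Q)\to\Gamma_L(s)=L^{-d}\int s(z)\,h\big[L\{f(z)\bar p(z)\}^{1/d},\kappa(z)\big]\,dz
$$

in $L^2$, where $h(L,\kappa)=E\{H([0,L)^d)\}$. Moreover, $\Gamma_L(s)\le\Gamma(s)$, and $\Gamma_L(s)\to\Gamma(s)$ as $L\to\infty$.

Replacing $s$ and $\kappa$ by their values at the centers changes $T_n(s)$ by $o(1)$ in $L^1$, uniformly over allocations. This proves the lower bound for compactly supported $s$. Approximation from below gives it for every regular $s\ge0$.

For the upper bound, let each nonrespondent whose pool lies in one cube use the minimizer for that cube. Let all others use equal fractions. A respondent then has the load prescribed by its cube unless it belongs to a pool that is not contained in one cube. Tightness of $n^{1/d}\rho_j$ shows that the expected proportion of such respondents vanishes as $n\to\infty$ and then $L\to\infty$. By Lemma A1(a) and the Cauchy–Schwarz inequality, so does their contribution to $E\{T_n(1)\}$. The same inequality controls the respondents outside a large compact subset of $\mathcal Z$. Hence these allocations make $\limsup_nE\{T_n(1)\}$ at most $\Gamma(1)$ plus an arbitrarily small amount.

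By Lemma A1(b), $n^{-1}\sum\kappa_ik_i$ is the same for all allocations, up to $o(1)$ in $L^1$. The minimizer of $\sum k_i^2$ therefore has $\limsup_nE\{T_n(1)\}\le\Gamma(1)$. Together with the lower bound, this gives $T_n(1)\to\Gamma(1)$ in probability. For $0\le s\le1$, apply the lower bound to both $s$ and $1-s$. Scaling completes the proof. ∎

## A2 Proof for Theorems 1 and 3(i)

Write $m_i=m(x_i;\beta^*)$ and $z_i^*=z(x_i;\beta^*)$. Since $n/N\to0$, we may replace $\mu$ by $E(y)$. First match at a deterministic $\beta_n$ with $n^{1/2}(\beta_n-\beta^*)\to u$. Then

$$
n^{1/2}(\hat\mu-\mu)=W_n+\xi_n+B_n+o_p(1), \tag{A1}
$$

where

$$
W_n=n^{-1/2}\sum_{i=1}^n\Big\{m_i-E(y)+\frac{\delta_ie_i}{\bar p(z_i^*)}\Big\},
$$

$$
\xi_n=n^{-1/2}\sum_{A_R}(k_i-\kappa_i)e_i,\qquad B_n=n^{-1/2}\sum_{i,j}w_{ij}(m_i-m_j).
$$

The remainder comes from replacing $1+\kappa_i$ by $1/\bar p(z_i^*)$, and its variance tends to zero.

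*The bias.* For predictive mean matching, Taylor expansion gives

$$
B_n=n^{-1/2}\sum_{i,j}w_{ij}(z_i-z_j)+u^{\mathrm T}n^{-1}\sum_{i,j}w_{ij}\{\dot m(x_j)-\dot m(x_i)\}+o_p(1).
$$

Consider a spacing between consecutive ordered $z$'s. A nonrespondent can send weight across it only if fewer than $K$ respondents lie between the nonrespondent and the spacing. Given the $z$'s, the expected number of such nonrespondents is at most $2K/\epsilon$. The total length of the spacings is bounded, so the first term is $O_p(n^{-1/2})$. By Lemma A1(c), the second term converges to $\gamma^{\mathrm T}u$.

*The noise.* Let $Z_n=n^{-1/2}\sum_{A_R}g(x_i)e_i$, and condition on all $(x_i,\delta_i)$ and the randomization. The $e_i$ are then independent with mean zero, and Lemma A1(a) gives Lyapunov's condition. By Lemma A1(c), the conditional covariances of $\xi_n$ with $W_n$ and $Z_n$ tend to zero. Its conditional variance is $T_n(\overline{\sigma^2})+o_p(1)$, which is tight. The other conditional covariances converge to constants. Thus every subsequence has a further subsequence along which

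$$
(W_n,Z_n,\xi_n)\to(W,Z,S_u^{1/2}\zeta) \tag{A2}
$$

in distribution. Here $(W,Z)$ is centered normal with $E(W+\gamma^{\mathrm T}Z)^2=V_0$, and $\zeta$ is standard normal and independent of $(W,Z,S_u)$. By Lemma A2, $S_u\ge\Delta_K$ almost surely, with equality for the load-balanced rule. Taking $\beta_n=\beta^*$ and $g=0$ proves Theorem 1(i).

*The estimated coefficient.* Pass to a subsequence along which the grid, centered at $\beta^*$ and multiplied by $n^{1/2}$, converges to a translate of the lattice of mesh $\eta$. By a diagonal argument, we may assume that (A2) holds for every point $u$ of this translate. Let $[Z]$ be the point nearest to $Z$. It is almost surely unique because $Z$ is nonsingular.

On the event that $\bar\beta$ equals a given grid point, the estimator equals the one matched at that point. Sum over these events, using (A1), (A2) and tightness. On $\{[Z]=u\}$, the limit is distributed as $W+\gamma^{\mathrm T}u+S_u^{1/2}\zeta$. Its second moment is therefore at least $E(W+\gamma^{\mathrm T}[Z])^2+\Delta_K$. For the load-balanced rule, it has the law of $W+\gamma^{\mathrm T}[Z]+\Delta_K^{1/2}\zeta$. Since $|[Z]-Z|\le C\eta$, Theorem 1(ii) follows.

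*Nearest neighbor imputation.* For $\tilde\mu$, (A1) holds with $B_n$ replaced by

$$
n^{-1/2}\sum_{i,j}w_{ij}\{(\hat m_j-m_j)-(\hat m_i-m_i)\}.
$$

Its absolute value is at most $O_p(1)\,n^{-1}\sum_{i,j}w_{ij}|\dot m(x_j)-\dot m(x_i)|+o_p(1)$. This is $o_p(1)$ by uniform continuity of $\dot m$. The argument for the noise is unchanged, and Theorem 3(i) follows. ∎

## A3 Proof for Theorem 2

We work in the Poisson model. All constants are uniform for $\kappa$ in a compact subset of $(0,\infty)$.

**Step 1. A finite problem.** Let $t_1<t_2<\cdots$ be the respondents on $(0,\infty)$, and put $t_a^*=(t_a+t_{a+K})/2$. Nonrespondents in $(t_a^*,t_{a+1}^*)$ have pool $\{a+1,\ldots,a+K\}$. Let $Y_a$ and $S_a$ count the nonrespondents in $(0,t_a^*]$ and $(0,t_a]$, respectively.

Keep only the nonrespondents in $(t_1^*,t_M^*]$ and the respondents $2,\ldots,M+K-1$. Let $k_i$ be the load-balanced loads for this finite problem. Their total is fixed, so they minimize $\sum(k_i-\kappa)^2$.

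This minimum and $H([0,M))$ involve the same respondents and the same pools, apart from a set of end respondents of expected size $O(M^{1/2})$. The two minima differ by at most the sum of $(D_i+\kappa)^2$ over that set. By Lemma A1(a) and the Cauchy–Schwarz inequality, this sum has expectation $o(M)$. Therefore

$$
v_K(\kappa)=\lim_{M\to\infty}\frac1ME\sum_i(k_i-\kappa)^2=\lim_{M\to\infty}2\int_0^\infty G_M(\lambda)\,d\lambda, \tag{A3}
$$

where

$$
G_M(\lambda)=\begin{cases}M^{-1}E\sum_i(k_i-\lambda)_+,&\lambda>\kappa,\\ M^{-1}E\sum_i(\lambda-k_i)_+,&\lambda<\kappa.\end{cases}
$$

Because $E\sum_ik_i=\kappa(M-1)$, in both cases

$$
G_M(\lambda)=M^{-1}E\sum_i(k_i-\lambda)_+-(\kappa-\lambda)_++o(1). \tag{A4}
$$

**Step 2. Level sets.** For a set $B$ of respondents, let $R[B]$ count the nonrespondents whose pools lie in $B$. Every allocation satisfies

$$
\sum_i(k_i-\lambda)_+\ge R[B]-\lambda|B|.
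$$

For the load-balanced allocation, equality holds at $B=\{i:k_i>\lambda\}$. Indeed, a nonrespondent that gives weight to this set has its whole pool in it, since otherwise a small transfer would lower $\sum k_i^2$. Thus the load-balanced allocation minimizes $\sum(k_i-\lambda)_+$ for every $\lambda$, and the minimum is $\max_B\{R[B]-\lambda|B|\}$. It also minimizes $\sum(\lambda-k_i)_+$, because the total load is fixed.

For a sequence $Y$ and $b\ge0$, define

$$
F_Y(b)=\max\sum_r\{Y_{a_r'}-Y_{a_r}-\lambda(a_r'-a_r)-b\},
$$

where the maximum is over all families $1\le a_1<a_1'\le a_2<a_2'\le\cdots\le M$, including the empty one.

A run $\{a+1,\ldots,a'+K-1\}$ of respondents contains $Y_{a'}-Y_a$ pools and has $a'-a+K-1$ members. Runs with fewer than $K$ members contain no pool. Splitting $B$ into maximal runs shows that $\max_B\{R[B]-\lambda|B|\}\le F_Y\{\lambda(K-1)\}$. Taking the union of the runs belonging to a family gives the reverse inequality. Hence

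$$
\sum_i(k_i-\lambda)_+=F_Y\{\lambda(K-1)\}. \tag{A5}
$$

**Step 3. Two exponentially small errors.** Fix a small $\alpha>0$. Constants in terms of the form $Ce^{-cK}$ may depend on $\alpha$; the other constants do not.

Under equal fractions, an interior respondent has load $(Y_i-Y_{i-K})/K$. The numerator is a Poisson count on an interval of length $(t_{i+K}-t_{i-K})/2$. It is therefore a sum of $2K$ independent geometric variables of mean $\kappa/2$. The minimality in Step 2 and a Chernoff bound give

$$
\limsup_{M\to\infty}\int_{\lambda>0,\ |\lambda-\kappa|>\alpha}G_M(\lambda)\,d\lambda\le Ce^{-cK}. \tag{A6}
$$

Similarly, $Y_a-S_a$ is a sum of $K$ such variables. So

$$
\mathcal E=2\sum_{a\le M}(|Y_a-S_a-\kappa K/2|-\alpha K)_+
$$

has expectation at most $CMe^{-cK}$. Each index is an endpoint at most twice in any family. For $b\ge2\alpha K$, it follows that

$$
F_S(b+2\alpha K)-\mathcal E\le F_Y(b)\le F_S(b-2\alpha K)+\mathcal E. \tag{A7}
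$$

If $|\lambda-\kappa|\le\alpha$, $b=\lambda(K-1)$ and $K$ is large, both arguments of $F_S$ lie in $[(\kappa-4\alpha)K,(\kappa+4\alpha)K]$.

**Step 4. A finite dam.** The increments of $S$ are independent geometric variables with mean $\kappa$ and variance $\kappa(1+\kappa)$. Put $X_a=S_{a+1}-S_a-\lambda$ and $\theta=\lambda-\kappa$, with $0<|\theta|\le\alpha$. Starting from $U_0=0$, define

$$
U_a=\min\{b,(U_{a-1}+X_a)_+\},\qquad O_a=(U_{a-1}+X_a-b)_+,\qquad I_a=(-U_{a-1}-X_a)_+.
$$

These are the content, overflow and shortfall of a dam with capacity $b$. We claim that $F_S(b)=\sum_{a<M}O_a$.

To see this, let $F_a$ be the maximum based on the first $a$ increments. Let $F_a'$ be the maximum when one may append a final, possibly empty, interval ending at $a$ without paying $b$. Then

$$
F_a=\max(F_{a-1},\,F_{a-1}'+X_a-b),\qquad F_a'=\max(F_a,\,F_{a-1}'+X_a).
$$

Induction gives $F_a'-F_a=U_a$ and $F_a-F_{a-1}=O_a$, as claimed.

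We have $\log E(e^{\tau X_a})=-\theta\tau+\kappa(1+\kappa)\tau^2/2+O(|\tau|^3)$. Hence $E(e^{\tau X_a})=1$ has a nonzero root

$$
\tau=\frac{2\theta}{\kappa(1+\kappa)}\{1+O(\alpha)\}. \tag{A8}
$$

The recursion implies the identities

$$
U_{a-1}+X_a=U_a+O_a-I_a,
$$

$$
e^{\tau(U_{a-1}+X_a)}=e^{\tau U_a}+e^{\tau b}(e^{\tau O_a}-1)-(1-e^{-\tau I_a}).
$$

Since $0\le I_a\le\lambda$, we have $E(1-e^{-\tau I_a})=\tau E(I_a)\{1+O(|\tau|)\}$. Given $U_{a-1}$ and $O_a>0$, lack of memory shows that $O_a$ is a number in $(0,1]$ plus a geometric variable of mean $\kappa$. Therefore also $E(e^{\tau O_a}-1)=\tau E(O_a)\{1+O(|\tau|)\}$.

Let $\bar O$ and $\bar I$ be the averages of $E(O_a)$ and $E(I_a)$ over $a<M$. Take expectations in the two identities and average over $a$. The terms in $U$ telescope, and as $M\to\infty$,

$$
\bar I-\bar O=\theta+o(1),\qquad \bar I=e^{\tau(b+r)}\bar O+o(1),
$$

for some $r$ with $|r|\le C$. Solve for $\bar O$ when $\theta>0$, and for $\bar I$ when $\theta<0$. For large $b$, both cases give

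$$
M^{-1}E\{F_S(b)\}-(\kappa-\lambda)_+=\frac{|\theta|}{\exp\{|\tau|(b+r)\}-1}+o(1). \tag{A9}
$$

**Step 5. Integration.** Define

$$
\Psi(t)=2\int_{-\alpha}^{\alpha}\frac{|\theta|}{e^{t|\theta|}-1}\,d\theta,\qquad t_\pm=\frac{2K(1\pm C\alpha)}{1+\kappa}.
$$

The functions $G_M$ are uniformly bounded on $|\lambda-\kappa|\le\alpha$, so Fatou's lemma applies in both directions. For large $K$, (A3)–(A9) yield

$$
\Psi(t_+)-Ce^{-cK}\le v_K(\kappa)\le\Psi(t_-)+Ce^{-cK}.
$$

Since $\int_0^\infty u(e^u-1)^{-1}du=\pi^2/6$, we have $t^2\Psi(t)\to2\pi^2/3$ as $t\to\infty$. Let $K\to\infty$ and then $\alpha\to0$. This gives $K^2v_K(\kappa)\to\pi^2(1+\kappa)^2/6$. Formula (3) follows from $1+\kappa(z)=1/\bar p(z)$. ∎

## A4 Proof for Theorem 3(ii)

It suffices to prove the bounds for $v_K(\kappa)$, uniformly for $\kappa\in[\epsilon,1/\epsilon]$. Let $P$ and $R$ be the counting measures of respondents and nonrespondents in the Poisson model.

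Let $W_\infty$ denote the smallest possible maximal displacement in a coupling of two probability measures. Let $\omega_\ell$ be the $W_\infty$ distance between the uniform law on $[0,1]^d$ and the empirical law of $\ell$ independent uniform points. We use two published results.

**(M1)** Except on an event of probability $O(\ell^{-1})$, $\omega_\ell\le C\ell^{-1/2}(\log\ell)^{3/4}$ for $d=2$, and $\omega_\ell\le C\ell^{-1/d}(\log\ell)^{1/d}$ for $d\ge3$. See Leighton and Shor (1989), Shor and Yukich (1991), and García Trillos and Slepčev (2015, Theorem 1.1).

**(M2)** For $d=2$ and large $\ell$, $E(\omega_\ell)\ge c\ell^{-1/2}(\log\ell)^{3/4}$. See Leighton and Shor (1989) and Talagrand (2021, Ch. 4). The result is stated there for matching to evenly spread points, which are within $O(\ell^{-1/2})$ of the uniform law in $W_\infty$.

**The upper bound.** Choose $r$ so that a ball of radius $r$ has volume $K/2$. Tile $\mathbb R^d$ by cubes of volume $L^d=\exp(aK^{\alpha_d})$, where $a\le1/12$ is a small constant. Call a cube $Q$ *good* if:

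1. $P(Q)$ and $R(Q)$ are within a factor of two of their means;
2. both empirical laws in $Q$ are within $r/2$ of the uniform law on $Q$ in $W_\infty$;
3. every nonrespondent in $Q$ has fewer than $K$ respondents within distance $r$.

Condition 1 fails with probability $O(L^{-d})$. After rescaling, the distances in (M1) are at most $Ca^{3/4}K^{1/2}$ for $d=2$ and $Ca^{1/d}K^{1/d}$ for $d\ge3$. For small $a$, condition 2 therefore also fails with probability $O(L^{-d})$. By a Poisson tail bound, condition 3 fails with probability at most $\kappa L^de^{-K/6}\le\kappa L^{-d}$.

In a good cube, couple the two empirical laws with displacement at most $r$. By condition 3, this respects the pools. It gives each respondent in $Q$ the load $R(Q)/P(Q)$. Let the nonrespondents in bad cubes use equal fractions.

Call a respondent *exceptional* if it lies in a bad cube or in the pool of a nonrespondent from a bad cube. The other respondents of a cube contribute at most $2L^{-d}\{R(Q)-\kappa P(Q)\}^2$ to $\sum(k_i-\kappa)^2$, and this has bounded expectation. By invariance under shifts of the tiling, the expected number of exceptional respondents per unit volume is at most

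$$
L^{-d}E[\{P(Q)+KR(Q)\}1(Q\text{ is bad})]\le CKL^{-d/2}.
$$

Lemma A1(a) with $q=4$ and the Cauchy–Schwarz inequality now give

$$
v_K(\kappa)\le CL^{-d}+CK^{5/2}L^{-d/4}\le\exp(-cK^{\alpha_d})
$$

for large $K$.

**The lower bound for $d\ge3$.** The set of locations whose pools contain a typical respondent has expected volume

$$
\int_0^\infty\mathrm{pr}\{\mathrm{Poisson}(t)<K\}\,dt=K.
$$

By Jensen's inequality, this set contains no nonrespondent with probability at least $e^{-\kappa K}$. The load is then zero under every allocation. Hence $v_K(\kappa)\ge\kappa^2e^{-\kappa K}$.

**The lower bound for $d=2$.** We show that nearly constant loads would give a transport plan that contradicts (M2).

Let $r=K^{1/2}$, and let $a$ be a large constant to be chosen. Let $M$ be the least power of two exceeding $\exp(aK^{2/3})$. Divide a square $Q$ of side $L=Mr$ into $M^2$ cells of side $r$. For a union $B$ of cells, let $|B|$ be its number of cells and $|\partial B|$ its number of boundary edges. For a signed measure $\nu$, put

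$$
\|\nu\|=\max_{B\ne\emptyset}\frac{|\nu(B)|}{|\partial B|}.
$$

The constants below do not depend on $a$, provided $K$ is sufficiently large in terms of $a$.

*Step 1. Balanced loads imply small discrepancy.* For a cell edge $E_0$, let $N(E_0)$ count the nonrespondents $j$ whose disc with center $z_j$ and radius $\rho_j$ meets $E_0$. Weight that enters or leaves $B$ comes from a nonrespondent whose disc meets $\partial B$. Using the allocation that attains $H(Q)$, we obtain

$$
\|R-\kappa P\|\le\max_{E_0}N(E_0)+\sum_{i\text{ in }Q}|k_i-\kappa|\le\max_{E_0}N(E_0)+\{P(Q)H(Q)\}^{1/2}.
$$

The number of nonrespondents within $r$ of a given edge is Poisson with mean $\kappa(2+\pi)K$. There are at most $4M^2$ edges, and $\log M\le K$. The expected maximum of these counts is therefore at most $CK$.

For $t\ge r$, a pool radius exceeds $t$ with probability at most $e^{-t^2/2}$. So the expected number of discs of radius greater than $r$ that meet $Q$ is at most $CL^2e^{-K/4}=o(1)$.

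Let $\Lambda$ denote Lebesgue measure. Since $E(P\mid R)=\Lambda$, Jensen's inequality gives

$$
E\|R-\kappa\Lambda\|\le E\|R-\kappa P\|\le CK+L\,[E\{H(Q)\}]^{1/2}. \tag{A10}
$$

*Step 2. Removing the outer boundary.* Put $\bar R=R(Q)/M^2$ and $\nu=R-\bar Rr^{-2}\Lambda$, so that $\nu(Q)=0$. We have $|R(Q)-\kappa L^2|\le4M\|R-\kappa\Lambda\|$ and $|B|/M^2\le|\partial B|/(4M)$. Hence $\|\nu\|\le2\|R-\kappa\Lambda\|$.

Let $\partial'B$ be the part of $\partial B$ in the interior of $Q$. We claim that

$$
|\nu(B)|\le5\|\nu\|\,|\partial'B|. \tag{A11}
$$

Call a row or column of cells *mixed* if it meets both $B$ and its complement, and *pure* otherwise. If all rows or all columns are mixed, then $|\partial'B|\ge M$. There are at most $4M$ outer edges, so (A11) holds.

Otherwise there is a pure row and a pure column, and all pure rows and columns lie on the same side of the partition. Since $\nu(Q)=0$, we may replace $B$ by its complement if necessary and assume that they lie outside $B$. Every outer edge of $B$ then ends a mixed row or column. There are at most $2|\partial'B|$ such edges, and (A11) again holds.

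*Step 3. Small discrepancy implies short transport.* Suppose $R(Q)>0$. Let $s\le M$ be a power of two with $s\ge20\|\nu\|/\bar R$, and group the cells into $s\times s$ blocks. For a union $B$ of blocks, form $B^+$ by adding the blocks of $Q$ that share a side with $B$. If $t$ blocks are added, then $|\partial'B|\le4st$. By (A11),

$$
R(B)\le\bar R|B|+20\|\nu\|st\le\bar R|B|+\bar Rs^2t=\bar R|B^+|.
$$

By Hall's theorem for measures, the restriction of $R$ to $Q$ can be transported to the uniform measure of the same mass, using only moves within a block or to an adjacent block. Such moves have length at most $3sr$.

Choose the least admissible $s$. If there is none, use the diameter of $Q$ instead. In either case, the $W_\infty$ distance between the empirical law of the nonrespondents in $Q$ and the uniform law is at most

$$
3r(1+40\|\nu\|/\bar R). \tag{A12}
$$

*Step 4. Conclusion.* With probability at least $1/2$, $R(Q)$ is within a factor of two of $\kappa L^2$, and then $\bar R\ge\kappa K/2$. Given any such value of $R(Q)$, (M2) shows that the expected distance is at least $c(\log L)^{3/4}\ge ca^{3/4}r$. Comparison with (A12) gives

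$$
E\|R-\kappa\Lambda\|\ge(ca^{3/4}-C)K.
$$

For a sufficiently large constant $a$, (A10) now forces $L[E\{H(Q)\}]^{1/2}\ge1$. By the definition of $v_K$,

$$
v_K(\kappa)\ge L^{-2}E\{H(Q)\}\ge L^{-4}\ge\exp(-C'K^{2/3}),
$$

where $C'$ depends on the chosen $a$. ∎

## A5 Proof for Theorems 4 and 5

*Theorem 4.* By Section A2, it suffices to prove $T_n(s)\ge K^{-1}E\{(1-\delta)s(z)\}-o_p(1)$ for $s=\overline{\sigma^2}$. Let $E'$ denote expectation given the response indicators and the respondents' matching variables. Under this conditioning, the fraction vectors of different nonrespondents are independent. Bounding each mean square below by a variance gives

$$
nE'\{T_n(s)\}\ge\sum_{i,j}s(z_i)\{E'(w_{ij}^2)-(E'w_{ij})^2\}.
$$

Since $E'w_{ij}\le E'(D_i)/|A_M|$, the subtracted terms sum to $O_p(1)$. Also $\sum_iw_{ij}^2\ge1/K$. As in Lemma A1(b), it follows that $E'\{T_n(s)\}\ge K^{-1}E\{(1-\delta)s(z)\}-o_p(1)$.

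Resampling one nonrespondent changes $nT_n(s)$ by at most $C(1+\max_i D_i)$, with the maximum taken over its old and new pools. The Efron–Stein inequality bounds the expected conditional variance of $nT_n(s)$ by $CE\sum_iD_i(1+D_i)^2=O(n)$. Hence $T_n(s)-E'\{T_n(s)\}=o_p(1)$. Finally, $E\{(1-\delta)\overline{\sigma^2}(z)\}=E\{\delta\sigma^2(x)\kappa(z)\}$. ∎

*Theorem 5.* With arbitrarily high probability, $\bar\beta$ is one of a bounded number of grid points at distance $O(n^{-1/2})$ from $\beta^*$. It therefore suffices to treat matching at a deterministic $\beta_n$.

Lemma A1 gives $\hat\gamma\to\gamma$ in probability and $n^{-1}\sum_i(\hat\psi_i-\psi_i)^2=o_p(1)$, where

$$
\psi_i=m_i+\delta_i\{1+k_i+\gamma^{\mathrm T}g(x_i)\}e_i.
$$

By Chebyshev's inequality given the $(x_i,\delta_i)$, the sample variance of the $\psi_i$ is

$$
\mathrm{var}\{m(x;\beta^*)\}+\frac1n\sum_{A_R}\{1+k_i+\gamma^{\mathrm T}g(x_i)\}^2\sigma^2(x_i)+o_p(1).
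$$

Write $1+k_i=1/\bar p(z_i)+(k_i-\kappa_i)$ and expand the square. The cross term vanishes by Lemma A1(c). The remaining terms converge to $V_0+\Delta_K$ by the law of large numbers and Lemmas A1(c) and A2. ∎
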